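# Bounded Tucker Cores and Optimal Flattening of Tensors by Orthogonal Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Tucker model for high-dimensional vector autoregression bounds every entry of the core tensor and leaves the orthonormal factors free. The factors can absorb any rotation of the core, so it is unclear which transition tensors this constraint excludes. In this paper, we determine how flat a tensor can be made by rotating its modes. Every $r_1\times r_2\times r_3$ tensor has a rotation whose largest entry is at most $C\sqrt{\log(1+\min_i r_i)}$ times its root mean square entry. This is optimal in every format, and for matrices it is an absolute constant. Up to this factor, the entrywise constraint is therefore a Frobenius norm constraint. For tensors of order $d$ and side $n$, the optimal factor is $(\log n)^{\lfloor d/3\rfloor/2+o(1)}$, whereas random rotations guarantee only $(\log n)^{d/2}$.

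## 1 Introduction

Vector autoregressive (VAR) models are a basic tool for multivariate time series in economics, climatology and transportation. An $m$-dimensional model of order $p$ reads
$$y_t=W_1y_{t-1}+\cdots+W_py_{t-p}+\varepsilon_t. \tag{1}$$
When $m$ is large, its $m^2p$ coefficients must be restricted. Basu and Michailidis [1] studied sparse transition matrices. Wang et al. [20] stacked the matrices into a tensor $\mathcal W\in\mathbb R^{m\times m\times p}$ of low Tucker rank. Recently, Xia, Ng and Zhang [21] added an $\ell_1$ penalty on the core and graph penalties on the factors, and minimized over
$$\mathcal F_c=\{\mathcal G\times_1A_1\times_2A_2\times_3A_3:\ \|\mathcal G\|_\infty\le c,\ A_i^TA_i=I_{r_i}\}. \tag{2}$$
Their bound $c$ is meant to prevent nonstationarity, and it enters both their error bound and their step sizes.

However, $\|\mathcal G\|_\infty$ is not a function of $\mathcal W$. A core with one large entry can be rotated into a core with many small entries. To describe $\mathcal F_c$, one must know how far this can go. For a nonzero $\mathcal G\in\mathbb R^{r_1\times\cdots\times r_d}$, define
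$$\mu(\mathcal G)=\min_{U_i\in O(r_i)}\frac{\sqrt{r_1\cdots r_d}\,\|\mathcal G\times_1U_1\cdots\times_dU_d\|_\infty}{\|\mathcal G\|_F},\qquad \mu(r_1,\dots,r_d)=\max_{\mathcal G}\mu(\mathcal G). \tag{3}$$

Before minimization, this ratio is known as spikiness in matrix completion [12] and as incoherence in quantization [2]. Chee et al. [2] reduced it by random rotations. Tseng et al. [18] obtained the bound $2\log(4r_1r_2/\delta)$, with probability $1-\delta$, from randomized Hadamard transforms. Recent treatments also use random rotations and lose a factor that grows with the dimension [8, 15]. On the other hand, discrepancy theory removes such factors when a single vector is sought [16, 6, 9]. Problem (3) asks for a complete orthonormal basis in every mode, and the constraints on each basis depend on the others. To our knowledge, its order of growth has not been determined.

### 1.1 Our Proposal

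We determine $\mu(r_1,r_2,r_3)$ up to absolute constants and deduce the radius of the largest Frobenius ball of low-rank tensors inside $\mathcal F_c$. We also determine the exponent of $\log n$ in $\mu(n,\dots,n)$ for every order $d$.

Several classical ideas enter the proofs. Haar matrices are used to equalize norms, as by Olevskii and by Ovsepian and Pełczyński [13]. Random trigonometric polynomials are discretized as by Salem and Zygmund [14]. We also adapt the constrained walk of Lovett and Meka [11], the greedy decomposition of Frieze and Kannan [5], and the selection argument of Dvoretzky and Rogers [4].

Section 2 treats third-order tensors, Section 3 treats higher orders, and Section 4 concludes. The proofs of both theorems are given in the Appendix.

### 1.2 Preliminaries

| Notation | Description |
|---|---|
| $\lvert x\rvert$, $\lVert M\rVert$ | Euclidean norm, spectral norm |
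| $\lVert\xi\rVert_q$ | $(\mathbb E\lvert\xi\rvert^q)^{1/q}$ for a random variable $\xi$ |
| $\mathcal X_{(i)}$ | Mode-$i$ unfolding |
| $\mathcal X(x_1,\dots,x_d)$ | $\langle\mathcal X,x_1\otimes\cdots\otimes x_d\rangle$; a dot marks a free mode |
| $P_E$ | Orthogonal projection onto $E$ |
| $g$ | A standard Gaussian variable or vector |
| $C$ | A constant that may change from line to line, absolute unless stated otherwise |

For a partition $\mathcal P$ of the modes, $\|\mathcal X\|_{\mathcal P}$ is the maximum of $\langle\mathcal X,\bigotimes_{P\in\mathcal P}x_P\rangle$, where $x_P$ is a tensor of Frobenius norm one on the modes in $P$. Merging parts cannot decrease this norm, so $\|\mathcal X\|_{\mathcal P}\le\|\mathcal X\|_F$.

## 2 Bounded Cores of Third-Order Tensors

**Theorem 1.** *There is an absolute constant $C$ such that, for all $r_1,r_2,r_3\ge1$ and $r=\min_ir_i$,*
$$C^{-1}\sqrt{\log(1+r)}\le\mu(r_1,r_2,r_3)\le C\sqrt{\log(1+r)}.$$

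Let $\mathcal B(R)$ be the set of tensors in $\mathbb R^{m\times m\times p}$ with Tucker rank at most $(r_1,r_2,r_3)$ and Frobenius norm at most $R$.

**Corollary 1.** *Let $\nu=c\sqrt{r_1r_2r_3}$. Then $\mathcal F_c\subset\mathcal B(\nu)$, and the largest $R$ with $\mathcal B(R)\subset\mathcal F_c$ is of order $\nu/\sqrt{\log(1+r)}$. Moreover, every element of $\mathcal F_c$ defines a stable model (1) if and only if $\nu\sqrt p<1$.*

**Proof.** Any two cores of the same size for a tensor $\mathcal W$ differ by rotations, and both have norm $\|\mathcal W\|_F$. This gives the inclusion and shows that the largest $R$ is $\nu/\mu(r_1,r_2,r_3)$.

If $\nu\sqrt p<1$, then $\|\sum_jW_jz^j\|\le\sqrt p\|\mathcal W\|_F<1$ for $|z|\le1$, so the model is stable. Otherwise take $W_j=e_1e_1^T/p$, which gives a unit root. This rank-one tensor has a constant core with entries $(pr_1r_2r_3)^{-1/2}\le c$. ∎

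**Remark 1.** We compare these results with existing ones.

- With $r_3=1$, every real $r_1\times r_2$ matrix $M$ has orthogonal $U,V$ with $\|UMV\|_\infty\le C\|M\|_F/\sqrt{r_1r_2}$. This removes the logarithm in [18]. Our rotations depend on $M$, while those in [18] do not.
- In the VAR model $r\le p$. Thus the two radii in Corollary 1 differ by $O(\sqrt{\log(1+p)})$, however large the response and predictor ranks are.
- The values $c\in\{1,2\}$ used in [21] never exclude unit roots. This statement concerns the feasible set, not the fitted estimates.

## 3 Extension to Higher-Order Tensors

Transition tensors of higher order arise for tensor-valued time series [19]. Independent random rotations give $\mu(n,\dots,n)\le C_d(\log n)^{d/2}$ by (5) below, and they do no better on a rank-one tensor. With optimal rotations, only every third mode costs a factor $\sqrt{\log n}$.

**Theorem 2.** *For every $d\ge3$ there is a constant $C_d$ such that, for tensors of order $d$ and all sufficiently large $n$,*
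$$C_d^{-1}(\log n)^{\lfloor d/3\rfloor/2}\le\mu(n,\dots,n)\le(\log n)^{\lfloor d/3\rfloor/2}(\log\log n)^{C_d}.$$

**Remark 2.** A parameter count suggests the number three. Rotations have about $n^2$ parameters, which is comparable to the size of a matrix but much smaller than the size of a third-order tensor. The upper bound shows that products of generic third-order tensors are essentially the hardest tensors to flatten.

## 4 Concluding Remarks

We have shown that an entrywise bound on a third-order Tucker core is equivalent to a Frobenius bound, up to a sharp factor that depends only on the smallest rank. We have also found the logarithmic exponent for every order. For $d\ge4$, a power of $\log\log n$ still separates our bounds. It would be interesting to know whether $\mu(r_1,\dots,r_d)^2$ has order $\prod_{j\le d/3}\log(1+r_{3j})$ whenever $r_1\ge\cdots\ge r_d$. We have not studied the cost of computing the rotations.

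## Appendix A. Auxiliary Lemmas

We first record the known inequalities that we use. For $q\ge2$, consider the condition
$$\|\langle y,b\rangle\|_q\le C\sqrt q\,|b|\quad\text{for all }b. \tag{4}$$
Latała [10] proved that independent standard Gaussian vectors $y_i$ satisfy
$$\|\mathcal X(y_1,\dots,y_d)\|_q\le C_d\sum_{\mathcal P}q^{|\mathcal P|/2}\|\mathcal X\|_{\mathcal P}. \tag{5}$$
The same holds if each $y_i$ satisfies (4) conditionally on its predecessors. Indeed, $\|\langle g,b\rangle\|_q\asymp\sqrt q|b|$, so the vectors can be replaced by Gaussian ones, starting from the last. Contracting all free modes with one more Gaussian vector gives
$$\big\||My|\big\|_q\le C(\|M\|_F+\sqrt q\|M\|),\qquad \big\|\|\mathcal X(y_1,\dots,y_j,\cdot)\|_F\big\|_q\le C_jq^{j/2}\|\mathcal X\|_F. \tag{6}$$
We combine these with a union bound. If $e^{O(q)}$ variables have $L_q$ norm at most one, then their maximum has $L_q$ norm $O(1)$, and it is $O(1)$ with probability $1-e^{-q}$.

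For matrices with at most $N$ rows and columns, the noncommutative Khintchine inequality (see [17]) states that
$$\mathbb E\Big\|\sum g_iM_i\Big\|^2\le C\log(2N)\max\Big\{\Big\|\sum M_iM_i^T\Big\|,\Big\|\sum M_i^TM_i\Big\|\Big\}. \tag{7}$$
By symmetrization, independent centered random matrices satisfy
$$\mathbb E\Big\|\sum Z_i\Big\|^2\le C\log(2N)\sum\mathbb E\|Z_i\|^2. \tag{8}$$

**Lemma 1.** *Let $N$ be a seminorm on $\mathbb R^n$, and let $(x_i)$ be an orthonormal basis with $\sum N(x_i)^2\le n\rho^2$. Then some orthonormal basis $(u_i)$ satisfies $\max N(u_i)\le7\rho$.*

**Proof.** Call $x_i$ large if $N(x_i)>2\rho$. At most $n/4$ vectors are large. For each of them, let $K_i$ be the largest power of two not exceeding $N(x_i)^2/(2\rho^2)$. Since $\sum K_i\le n/2$, we can form disjoint groups, each consisting of one large $x_i$ and $K_i-1$ vectors that are not large.

Apply the orthogonal Haar wavelet matrix of order $K_i$ to each group, with the constant column assigned to $x_i$. Each row has one entry $K_i^{-1/2}$. Its other entries have absolute sum at most $\sum_{l\ge1}2^{-l/2}=1+\sqrt2$. Each new vector thus has seminorm at most $2\rho+2(1+\sqrt2)\rho<7\rho$. ∎

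The next two lemmas concern finite families $\mathcal A$ with
$$|a|\le1\ \ (a\in\mathcal A),\qquad\sum_{a\in\mathcal A}e^{-1/|a|^2}aa^T\preceq\epsilon I,\qquad0<\epsilon\le1. \tag{9}$$
Zero vectors are ignored.

**Lemma 2.** *Under (9), there is a symmetric random vector $y$ with $|\langle y,a\rangle|\le5$ for all $a\in\mathcal A$ and $\mathbb Eyy^T\succeq(1+\epsilon)^{-1}I$. For every unit vector $e$, the variable $|\langle y,e\rangle|$ is stochastically dominated by $|g|$, and $\mathbb P(|\langle y,e\rangle|<t)\le2t$.*

**Proof.** Let $\chi(u)$ equal $1$ for $|u|\le3$, equal $\cos^4(|u|-3)$ for $3<|u|<3+\pi/2$, and vanish elsewhere. Put $\psi=-\log\chi$. Then $\psi''\chi\le4$ on the support of $\chi$, and $\psi''=0$ on $(-3,3)$. Let $y$ have density proportional to $e^{-\Phi}$, where $\Phi(y)=|y|^2/2+\sum_a\psi(\langle y,a\rangle)$.

Marginals of log-concave functions are log-concave, by Prékopa's theorem. Hence the density of $\langle y,e\rangle$ is the Gaussian density times an even function that is nonincreasing in $|u|$. This gives the domination.

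Likewise, $\langle y,a\rangle$ has density proportional to $e^{-u^2/(2|a|^2)}\chi(u)h(u)$, with $h$ even and nonincreasing in $|u|$. Comparing $h$ with $h(3)$ yields
$$\mathbb E\psi''(\langle y,a\rangle)\le\frac{4\,\mathbb P(|a||g|>3)}{\mathbb P(|a||g|\le3)}\le e^{-1/|a|^2}.$$
The density has a Lipschitz gradient and Gaussian decay. Integration by parts gives $\mathbb E\,y\nabla\Phi^T=I$ and $\mathbb E\nabla\Phi\nabla\Phi^T=\mathbb E\nabla^2\Phi\preceq(1+\epsilon)I$. The covariance bound follows by Cauchy–Schwarz, as in the Cramér–Rao inequality.

Finally, an even log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/(\sqrt2\sigma)$ [7]. Here $\sigma^2\ge1/2$. ∎

**Lemma 3.** *Let $\mathcal A\subset\mathbb R^k$ satisfy (9) with $\epsilon=1$. There is a random orthogonal basis $y_1,\dots,y_k$ with the following properties.*

1. *$|y_f|^2\le8k$ for all $f$, and $\sum_f|y_f|^{-2}\le C$.*
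2. *Each $y_f$ satisfies (4) for $2\le q\le2\log k$.*
3. *With probability at least $1-1/(8k)$, we have $|\langle y_f,a\rangle|\le8$ for all $f$ and all $a\in\mathcal A$.*

**Proof.** Put $\kappa=1/1024$, $L_a=|a|^{-2}$, $f^*=f+\log k$ and $\theta_f=\min\{1,3(f^*/k)^\kappa\}$. We choose $y_k,\dots,y_1$ in this order. Let $F_f$ be the $f$-dimensional orthogonal complement of the vectors already chosen, and let $\eta_b(f)=|P_{F_f}b|^2/|b|^2$.

Call $a$ active if $\eta_a(f)\le\theta_f$. The vectors $P_{F_f}a/(\sqrt2\theta_f^{1/4})$, for active $a$, satisfy (9) in $F_f$. This is because $\frac\tau2e^{-2\tau L_a}\le e^{-L_a}$ for $\tau=\theta_f^{-1/2}\ge1$. Let $y\in F_f$ be given by Lemma 2.

We have $\mathbb E|y|^2\le f$. In any orthonormal basis of $F_f$, the expected number of coordinates of $y$ below $1/32$ in modulus is at most $f/16$. So the event $f/2048\le|y|^2\le8f$ has probability at least $3/4$. Condition $y$ on this event and set $y_f=\theta_f^{-1/4}y$. Property 1 follows from $\theta_f\ge f/k$ and $\sum_f\sqrt{\theta_f}/f\le C$.

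For a unit vector $e\in F_f$, the conditioned vector satisfies $\langle y,e\rangle^2/|y|^2\ge1/(512f)$ with probability at least $1/2$. Take $e$ parallel to $P_{F_f}b$. For every $q>0$,
$$\mathbb E[\eta_b(f-1)^q\mid F_f]\le\eta_b(f)^q\,\frac{1+e^{-q/(512f)}}2\le\eta_b(f)^qe^{-\kappa q/(f+q)}.$$
Iterating, we get
$$\mathbb E\,\eta_b(f)^q\le\big((f+1+q)/k\big)^{\kappa q}. \tag{10}$$
For $q\le2\log k$ this gives $\mathbb E\eta_b(f)^{q/2}\le\theta_f^{q/2}$. Together with the domination in Lemma 2, it proves property 2.

Taking the trace in (9) gives $\sum_ae^{-2L_a}\le k$. Apply (10) with $q=2L_a+3\log(2k)$, and use Markov's inequality. With probability at least $1-1/(8k)$,
$$\eta_a(f)\le3\big(\max\{f^*,L_a\}/k\big)^\kappa\quad\text{for all }a,f.$$
On this event, an inactive $a$ has $L_a>f^*$ and $\theta_f<1$. Hence $|P_{F_f}a|^2\le3(L_a/k)^\kappa/L_a\le\theta_f/f^*$, and $\langle y_f,a\rangle^2\le8$. An active $a$ has $|\langle y_f,a\rangle|\le5\sqrt2$. ∎

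## Appendix B. Proof of Theorem 1

We may assume that $r=r_3$.

### B.1 Lower bound

Since $\mu\ge1$, assume that $r$ is large. Let $\mathcal G$ have independent standard Gaussian entries in an $r\times r\times r$ corner and zeros elsewhere.

Project an orthonormal basis of $\mathbb R^{r_1}$ onto $\mathbb R^r$. The resulting vectors satisfy $\sum u_iu_i^T=I_r$. Call $u_i$ long if $|u_i|^2\ge r/(4r_1)$. For every projection $P$ of rank at least $r/2$,
$$\sum_{\text{long}}|Pu_i|^2\ge\frac r4\ge\frac14\sum_{\text{long}}|u_i|^2.$$
We can thus select $h=\lceil r/2\rceil$ long vectors whose normalizations $\hat u_i$ each have distance at least $1/2$ from the span of their predecessors. Call such a sequence of unit vectors separated.

Do this in all three modes, for bases attaining $\mu(\mathcal G)$. On the event $\|\mathcal G\|_F\le2r^{3/2}$, we get separated sequences with $|\mathcal G(\hat u_i,\hat v_j,\hat w_l)|\le16\mu(\mathcal G)$ for all $i,j,l\le h$. The set of triples of separated sequences contains an $r^{-2}$-net of size $e^{Cr^2\log r}$. At some net point, all $h^3$ values are therefore at most $16\mu(\mathcal G)+1$ in modulus.

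Fix a net point and order the tensors $\hat u_i\otimes\hat v_j\otimes\hat w_l$ lexicographically. Each has distance at least $1/8$ from the span of its predecessors, as one sees by pairing it with the product of the Gram–Schmidt vectors. So each Gaussian value has conditional variance at least $1/64$. The probability that all values are at most $\frac18\sqrt{\log r}$ in modulus is at most
$$\mathbb P(|g|\le\sqrt{\log r})^{h^3}\le\exp(-h^3r^{-2/3}).$$
A union bound gives $16\mu(\mathcal G)+1>\frac18\sqrt{\log r}$ with probability tending to one.

### B.2 Upper bound

Let $\|\mathcal G\|_F=1$ and $L=\lceil\log(3r)\rceil$. By the higher-order SVD [3], we may assume that the slices in each mode $i$ are mutually orthogonal, with nonincreasing norms $\sigma^{(i)}_l\le l^{-1/2}$. Indices beyond the dimensions correspond to zeros.

Let $\varphi_1=1$, let $\varphi_l(\theta)=\sqrt2\cos((l-1)\theta)$ for $l\ge2$, and let $\Theta_n=\{\pi(j-\frac12)/n:1\le j\le n\}$. For $l,l'\le n$ and $f\in\operatorname{span}(\varphi_1,\dots,\varphi_n)$,
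$$\sum_{\theta\in\Theta_n}\varphi_l(\theta)\varphi_{l'}(\theta)=n\delta_{ll'},\qquad\sup|f|\le2\max_{\Theta_{4n}}|f|. \tag{11}$$
The second fact follows from Bernstein's inequality $\sup|f'|\le n\sup|f|$.

With independent random signs, put $v(\theta)=(\epsilon_l\varphi_l(\theta))_{l\le r_2}$ and $w(\phi)=(\epsilon_l'\varphi_l(\phi))_{l\le r}$. These vectors satisfy (4) for all $q$. The vectors $v(\theta)/\sqrt{r_2}$ for $\theta\in\Theta_{r_2}$, and $w(\phi)/\sqrt r$ for $\phi\in\Theta_r$, will be our bases in modes 2 and 3. Define
$$N(x)=\sup_\theta\max_{\phi\in\Theta_r}|\mathcal G(x,v(\theta),w(\phi))|.$$
By Lemma 1, it suffices to find signs and an orthonormal basis of $\mathbb R^{r_1}$ with $\sum N(x_i)^2\le CL$. Let $k_0$ be the least power of two with $k_0\ge(2r)^4$. We build the basis separately on the coordinates below $k_0$ and on each later dyadic block.

**Step 1: the coordinates below $k_0$.** Restrict mode 1 to these coordinates. A uniformly random orthonormal basis has $\mathbb E\sum N(x_i)^2=\mathbb EN(g)^2$. We show that $\|N(g)\|_2\le C\sqrt L$ by splitting the indices of modes 2 and 3, and we use (11) to discretize each piece.

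Consider mode-2 indices in $[2^t,2^{t+1})$ with $2^t\ge k_0^4$. The mode-2 unfolding of this piece has rank at most $k_0r\le2^{t/2}$ and norm at most $2^{-t/2}$. Its Frobenius norm is thus at most $2^{-t/4}$. There are $e^{O(t)}$ grid points, so by (5) the piece contributes $Ct^{3/2}2^{-t/4}$. These contributions are summable.

The rest needs $e^{O(L)}$ grid points. Cut both index ranges at $L^2$ and $L^4$. Each of the nine pieces $\mathcal X$ falls under one of three cases.

- *Both indices are at most $L^4$.* There are $L^{O(1)}$ grid points, and (5) gives $C(\log L)^{3/2}\le C\sqrt L$.
- *Both indices exceed $L^2$.* Put $M=\mathcal X(g,\cdot,\cdot)$. Conditionally on $g$, (5) gives $C(\sqrt L\|M\|_F+L\|M\|)$. Here $\mathbb E\|M\|_F^2\le1$. Since $\|\mathcal X_{(2)}\|,\|\mathcal X_{(3)}\|\le1/L$, (7) gives $\mathbb E\|M\|^2\le C/L$.
- *One index is at most $L^2$ and the other exceeds $L^4$.* Suppose the small one is in mode 2; the other case is the same. Put $M_\theta=\mathcal X(\cdot,v(\theta),\cdot)$. Orthogonality of the slices of the full tensor gives $\|M_\theta\|_F\le\sqrt2$. Also $\|M_\theta\|\le\sqrt2L\|\mathcal X_{(3)}\|\le\sqrt2/L$. Averaging over $\epsilon'$ gives the bound $C\sqrt L\max_{\theta\in\Theta_{4L^2}}|M_\theta^Tg|$. By (6), this maximum has $L_2$ norm at most $C$.

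**Step 2: normalizing a dyadic block.** Put
$$\alpha_t^2=2^t\big[(\sigma^{(1)}_{2^t})^2+(\sigma^{(2)}_{2^t})^2\big],\qquad\beta_s^2=\sum_{t\ge s}2^{-(t-s)/2}\alpha_t^2.$$
Monotonicity gives $\sum\alpha_t^2\le4$, so $\sum\beta_s^2\le C$.

Fix $k=2^s\ge k_0$. Let $\mathcal T$ be the restriction of $\mathcal G/\beta_s$ to mode-1 indices in $[k,2k)$; a zero block needs no argument. Write $M(z)=\mathcal T(\cdot,\cdot,z)$. For $j\ge0$, let $M_j(z)$ keep only its columns in $[2^jk,2^{j+1}k)$. Then
$$\|\mathcal T\|_F\le1,\qquad\|M(z)\|\le\frac{|z|}{\sqrt k},\qquad\|M_j(z)\|\le\frac{2^{-j/4}|z|}{\sqrt k}. \tag{12}$$

**Step 3: test vectors in mode 3.** Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of the quadratic form $\|M(z)\|_F^2$. Their sum is at most one. Choose $H$ with $L\le2^H<2L$. For $0\le h<H$, let $Q_h$ project onto the eigenvectors with indices in $[2^h,2^{h+1})$. Let $Q_H$ project onto the remaining ones. Put $c_h^2=2^h\rho_{2^h}+2^{-h}$, so that $\sum c_h^2\le4$.

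For $h<H$, take a $\frac12$-net of size at most $5^{2^h}$ in the unit sphere of the range of $Q_h$. Multiply it by $2^{h/2}/c_h$ to get $\mathcal Z_h$. Further, put
$$\xi=1+\max_{\phi\in\Theta_r}\|M(Q_Hw(\phi))\|_F,\qquad\mathcal Z_H=\{Q_Hw(\phi)/\xi:\phi\in\Theta_r\}.$$
With $j_h=24\cdot2^h$, all $h\le H$ and $z\in\mathcal Z_h$ satisfy
$$\|M(z)\|_F\le1,\qquad|z|\le\min\{3r,2^{j_h/8}\},\qquad\#\mathcal Z_h\le2^{j_h/8}. \tag{13}$$
Let $\Gamma_s=\xi\sqrt L+\max_{\phi\in\Theta_r}|(I-Q_H)w(\phi)|$. The projection $I-Q_H$ has rank below $2L$, and $\rho_{2^H}\le1/L$. So (6) with $q=L$ gives $\mathbb E\Gamma_s^2\le CL$.

**Step 4: a basis for the block.** Condition on $\epsilon'$. For $z\in\mathcal Z_h$, write $M(z)=\sum_{j\ge j_h}M_{hj}(z)$. Here $M_{hj}=M_j$ for $j>j_h$, and $M_{hj_h}$ keeps all columns below $2^{j_h+1}k$. Define the indexed families and scales
$$\mathcal A_{hj}=\big(M_{hj}(z)v(\theta)\big)_{z\in\mathcal Z_h,\ \theta\in\Theta_{2^{j+3}k}},\qquad\gamma_{hj}=\begin{cases}1,&j=j_h,\\ \sqrt j\,2^{-j/8},&j>j_h.\end{cases}$$
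By (11)–(13),
$$\sum_{a\in\mathcal A_{hj}}aa^T=2^{j+3}k\sum_zM_{hj}(z)M_{hj}(z)^T\preceq4^j\gamma_{hj}^2I.$$

Next apply (6) with $q=j+\log k$. For $j=j_h$, the matrix has Frobenius norm at most one, and $\sqrt q\,\|M_{hj}(z)\|\le3r\sqrt{q/k}\le C$ because $k\ge(2r)^4$. For $j>j_h$, its spectral norm is at most $2^{-j/8}/\sqrt k$ and its Frobenius norm is at most $2^{-j/8}$. Hence, for an absolute constant $C_1\ge1$, all $a\in\mathcal A_{hj}$ satisfy $|a|\le C_1\gamma_{hj}$, except with probability $e^{-j}/k$. These probabilities sum to less than $1/4$ over all $k,h,j$.

Outside the exceptional events, the vectors $a/(2C_1\gamma_{hj}\sqrt j)$, taken over all $h$ and $j$, satisfy (9), since $\sum_{h,j}e^{-4j}4^j\le1$. Lemma 3 gives an orthogonal basis $(y_f)$ of the block with $\sum|y_f|^{-2}\le C$. By (11), it satisfies
$$\sup_\theta|y_f^TM(z)v(\theta)|\le C\sum_{j\ge j_h}\gamma_{hj}\sqrt j\le C2^{h/2}\qquad(z\in\mathcal Z_h).$$
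Decompose $w=w(\phi)$ as $\sum_hQ_hw$. The net property and Cauchy–Schwarz give
$$|\mathcal T(y_f,v(\theta),w)|\le C\sum_{h<H}c_h|Q_hw|+C\xi\sqrt L\le C\Gamma_s.$$
Therefore $\sum_fN(y_f/|y_f|)^2\le C\beta_s^2\Gamma_s^2$.

Finally, the contribution of Step 1 and $\sum_s\beta_s^2\Gamma_s^2$ have total expectation at most $CL$. By Markov's inequality, their total is at most $CL$ for some outcome outside the exceptional events. This completes the proof. ∎

## Appendix C. Proof of Theorem 2

By (3), $\mu(\mathcal X\otimes\mathcal Y)=\mu(\mathcal X)\mu(\mathcal Y)$ for tensors on disjoint sets of modes. The lower bound follows by taking $\lfloor d/3\rfloor$ tensors from B.1 and unit vectors in the remaining modes.

For the upper bound, put $L=\log n$. Constants may now depend on $d$ and on the exponent $A$ below. The abbreviation w.h.p. means with probability $1-o(1)$, uniformly in the given tensors.

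### C.1 Reduction to frames

By a *frame* of a subspace $T\subset\mathbb R^n$ we mean an orthogonal splitting $T=V\oplus V'$ with $\dim V\le n/L$, together with

- an orthogonal basis $(y_j)$ of $V'$, with weights $\omega_j=|y_j|^{-2}$;
- at most $n/2$ vectors $y_j\in V$, with weights $\omega_j\ge0$ such that $\sum\omega_jy_jy_j^T=P_V$.

Its *cost* is the sum of all the weights.

**Lemma 4.** *Let $N$ be the maximum modulus of at most $(2n)^d$ linear forms. Suppose that $N\le1$ on a frame of $\mathbb R^n$ of cost $\omega$. Then some orthonormal basis satisfies $\max N(u_i)\le C\sqrt{\omega/n}$.*

**Proof.** By Lemma 1, $V'$ has an orthonormal basis $(x_j)$ with $N(x_j)^2\le C\omega/n$. Put $c_j=\sqrt{\omega_j}y_j$ for the frame vectors in $V$, and pad with zeros to match the index set of $(x_j)$. With random signs, $Ux=\sum_j\epsilon_j\langle c_j,x\rangle x_j$ defines an isometry from $V$ into $V'$. By (8) for diagonal matrices, $\mathbb EN(Ux)^2\le CL|x|^2\omega/n$.

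Consider the orthogonal map that exchanges $x$ and $Ux$ for $x\in V$ and fixes the complement of $V\oplus UV$. It sends $\epsilon_jx_j$ to $\epsilon_jx_j+c_j-Uc_j$, and an orthonormal basis $(e_l)$ of $V$ to $(Ue_l)$. We have $\sum N(c_j)^2\le\omega$ and $\sum|c_j|^2=\dim V\le n/L$. So the expected sum of $N^2$ over the new basis is at most $C\omega$. Apply Lemma 1 again. ∎

We generate vectors in boundedly many *rounds*. A round adds at most $2n$ vectors to one mode, and each of them satisfies (4) with $q=L$, conditionally on the earlier rounds. If a construction fails, it outputs zero vectors. By (5), any $n^{O(1)}$ tensors fixed in advance satisfy, w.h.p.,
$$|\mathcal X(y)|\le C\sum_{\mathcal P}L^{|\mathcal P|/2}\|\mathcal X\|_{\mathcal P} \tag{14}$$
for all tuples $y$ of generated vectors, one from each mode of $\mathcal X$.

**Proposition 1.** *Fix $A\ge1$ and $2\le\ell\le d$. Let $T_1,\dots,T_d\subset\mathbb R^n$ have codimension at most $L^A$. Consider a list of at most $L^A$ tensors $\mathcal X\in\bigotimes_{i\in B}T_i$ with $\|\mathcal X\|_F\le1$, where $B$ depends on $\mathcal X$ and $1\le|B|\le\ell$. In $(\ell-1)d$ rounds one can generate families that w.h.p. are frames of the $T_i$ of cost at most $C$ and satisfy*
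$$|\mathcal X(y)|\le(\log L)^CL^{\lfloor|B|/3\rfloor/2}$$
*for all listed tensors and all tuples.*

Theorem 2 follows by applying Proposition 1 to a single tensor. Lemma 4 then replaces the frames, one mode at a time, by orthonormal bases multiplied by $\sqrt n$. We prove the proposition by induction on $\ell$.

### C.2 The case $\ell=2$

Put $K=L^A$, $\epsilon=L^{-3}$ and $D=\lceil L^9\rceil$. Let $J$ be a power of two in $[KL^4,2KL^4)$, and choose $S$ with $n/8<D2^S\le n/4$.

In mode $i$, order the eigenvectors of $\sum\mathcal X_{(i)}\mathcal X_{(i)}^T$ in $T_i$ by decreasing eigenvalue. The sum runs over the listed tensors involving that mode. Let $P_{<h}$ and $P_{\ge h}$ be the corresponding coordinate projections. Then
$$\|P_{\ge h}\mathcal X_{(i)}\|^2\le K/h. \tag{15}$$
Let $E_s$ be spanned by the coordinates in $[2^s,2^{s+1})$. Put $V=\bigoplus_{0\le s<S}E_s$, and let $V'$ be its complement in $T_i$.

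We treat the modes in order. Write each listed matrix $X$ with its later mode indexing the rows, and replace it by
$$M=\sum_{s<S}P_{E_s}XP_{<J2^s}+P_{V'}X.$$
By (15), $\|X-M\|_F^2\le SK/J\le L^{-2}$. So (14) bounds the error by $C$. We regard a listed vector as a matrix $M$ with one row.

Each mode will receive *main* vectors and *correction* vectors. Let $\mathcal Y_h$ be the set of distinct projections $P_{<h}v$ of its main vectors. We maintain two properties w.h.p.

(a) For every power of two $h$, $\sum_{v\in\mathcal Y_h}vv^T\preceq CDhI$.

(b) We have $|Mv|\le\lambda:=C\sqrt{\log L}$ for every main vector $v$ and every $M$ whose columns belong to that mode.

Assume these for the earlier modes, condition on those modes, and consider the matrices $M$ whose rows belong to the current mode. The *constraints at level $s$* are the pairs $(M,v)$ with $v\in\mathcal Y_{J2^s}$, and their vectors are $a=P_{E_s}Mv$. The constraint vectors in $V'$ are $a=P_{V'}Mv$, for main vectors $v$. By (a), (b) and (15), each of these families satisfies
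$$|a|\le\lambda,\qquad\sum aa^T\preceq RI,\qquad R=CD^2JK^2.$$
Choose $\Lambda=C\log L$ so large that $2L^3Re^{-\Lambda^2/(2\lambda^2)}\le\epsilon$.

**Main vectors in $V'$.** Apply Lemma 3 to the vectors $a/\Lambda$. It gives an orthogonal basis of bounded cost that satisfies (4) with $q=L$. W.h.p., $|y^TMv|\le8\Lambda$ for all its vectors $y$.

**Main vectors in $V$.** We grow $D$ independent binary trees of depth $S$, each with root $0$. At a node $u$ of depth $s$, call a level-$s$ constraint *critical* if $|u^TMv|>\Lambda$. Put
$$Q=\Big(I+L^3\sum_{\text{critical}}aa^T\Big)^{-1}\quad\text{on }E_s.$$
The vectors $Q^{1/2}a/\Lambda$, over all level-$s$ constraints, satisfy (9). Draw $y'$ from Lemma 2 with fresh randomness, put $y=Q^{1/2}y'$, and give $u$ the children $u\pm y$. The leaves are the main vectors in $V$.

Every node satisfies $\mathbb Ee^{\langle u,b\rangle}\le e^{|b|^2/2}$. Thus (4) holds for all $q$, and a given constraint is critical with probability at most $2e^{-\Lambda^2/(2\lambda^2)}$. Since $Q\succeq I-L^3\sum_{\text{critical}}aa^T$, we get
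$$(1-2\epsilon)P_{E_s}\preceq\mathbb Eyy^T\preceq P_{E_s}. \tag{16}$$

Follow $u^TMv$ along a branch, for an earlier main vector $v$. Its value at depth $s$ and its next increment depend on $v$ only through $P_{<J2^s}v$. Every increment is at most $5\Lambda$ in modulus. For a critical constraint we have $|Q^{1/2}a|^2\le L^{-3}$, so w.h.p. all critical increments are at most $C/L$. Starting from the last depth at which the modulus is at most $\Lambda$, we find $|u^TMv|\le6\Lambda+C$ at every leaf.

**Correction vectors.** Let $\Sigma$ be the average of $uu^T$ over all leaves. The signs make it block diagonal. Its block on $E_s$ is the average of $D$ independent matrices $2^{-s}\sum yy^T$, one for each tree.

Given the preceding levels, such a sum involves $2^s$ independent subgaussian vectors in dimension $2^s$. The usual net argument gives $\mathbb E\|2^{-s}\sum yy^T\|^2\le C$. By (8), each block of $\Sigma$ deviates from its mean by more than $\epsilon$ with probability at most $CL/(D\epsilon^2)\le CL^{-2}$. By (16), w.h.p.,
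$$(1-3\epsilon)P_V\preceq\Sigma\preceq(1+\epsilon)P_V.$$

Give the leaves equal weights with total $1/(1+\epsilon)$. The defect $\Delta=P_V-\Sigma/(1+\epsilon)$ satisfies $0\preceq\Delta\preceq4\epsilon P_V$. For a uniformly random orthonormal basis $(o_l)$ of $V$, add the vectors
$$L^{-1}\sqrt{\dim V/(4\epsilon)}\;\Delta^{1/2}o_l,$$
each with weight $4\epsilon L^2/\dim V$. We now have a frame of bounded cost. The correction vectors satisfy (4) with constant $C/L$. So, w.h.p., every listed form is $O(1)$ on every tuple that contains one.

**Properties (a) and (b).** For $h\le2^S$, the nonzero elements of $\mathcal Y_h$ are among the $Dh$ nodes of depth $\log_2h$. Their outer products sum to at most $DhP_{<h}\Sigma P_{<h}\preceq2DhI$. For $h>2^S$, use that the outer products of all main vectors sum to at most $CnI$. This proves (a).

The vector $P_{<J}v$ is zero or one of $DJ$ nodes. So (6) with $q=\log L$ gives $|MP_{<J}v|\le C\sqrt{\log L}$ w.h.p. Also $\|MP_{\ge J}\|^2\le(S+1)K/J\le1/L$, so (6) with $q=L$ gives $|MP_{\ge J}v|\le C$ w.h.p. These constants do not depend on $\Lambda$. This proves (b) and completes the case $\ell=2$.

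### C.3 The induction step

Let $\ell\ge3$, $b=\lfloor\ell/3\rfloor$ and $\tau_{\mathcal P}=L^{(b-|\mathcal P|)/2}$. In this subsection, $\lambda$ denotes a quantity of the form $(\log L)^C$. We construct a list of $L^{O(1)}$ tensors of order below $\ell$ and apply the induction hypothesis to it once, at the end. Steps 1 and 3 are performed for each listed tensor of order $\ell$.

**Step 1: partitions with many parts.** Suppose that $\mathcal P$ has no singleton part, that $|\mathcal P|\ge b+2$, and that $\gamma=\|\mathcal X\|_{\mathcal P}>\tau_{\mathcal P}$. Subtract a maximizing term $\gamma\bigotimes x_P$ from $\mathcal X$, and add its factors to the list. Repeat as long as possible.

Each subtraction lowers $\|\mathcal X\|_F^2$ by $\gamma^2$. So $\sum\gamma^2\le1$, and there are at most $L^\ell$ terms. For $j\ge2$ we have $\lfloor j/3\rfloor\le j-2$. Once its factors obey the required bounds, a subtracted term is therefore at most
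$$\lambda\gamma L^{(\ell-2|\mathcal P|)/2}\le\lambda\gamma^2L^{(\ell-|\mathcal P|-b)/2}\le\lambda\gamma^2L^{b/2}.$$
The last inequality uses $\ell\le3b+2$. These terms total at most $\lambda L^{b/2}$. From now on, $\mathcal X$ denotes the residual.

**Step 2: singleton parts.** Put $\delta=L^{-3\ell^2}$. Let $H_i\subset T_i$ be spanned by the eigenvectors of $\sum\mathcal X_{(i)}\mathcal X_{(i)}^T$ with eigenvalue above $\delta^2$. Then $\dim H_i\le L^{O(1)}$. Let $T_i'$ be the complement of $H_i$ in $T_i$.

In $d$ rounds, choose independent uniformly random orthonormal bases of the $H_i$, multiplied by $\sqrt{\dim H_i}$. Each has cost at most one. Contract every listed tensor with these vectors in any subset of its modes, and restrict its other modes to the $T_i'$. There are $L^{O(1)}$ results. By (6) with $q=\log L$, w.h.p. they all have Frobenius norm at most $\lambda$. Scalars need no further treatment. The results of order $1,\dots,\ell-1$, divided by $\lambda$, form the new list.

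It remains to control the restrictions $\mathcal X'$ of the order-$\ell$ residuals to $\bigotimes T_i'$. Restriction does not increase partition norms, and $\tau_{\mathcal P}\ge1$ when $|\mathcal P|\le b$. Hence
$$\|\mathcal X'_{(i)}\|\le\delta,\qquad\|\mathcal X'\|_{\mathcal P}\le\tau_{\mathcal P}\quad\text{whenever }|\mathcal P|\ne b+1.$$

**Step 3: parts of size two.** Treat each pair $B'$ of modes in turn. Take the SVD $\mathcal X'=\sum_jM_j\otimes\mathcal N_j$ across $B'$ and its complement. The $M_j$ are orthonormal in the Frobenius inner product, and the $\mathcal N_j$ are orthogonal with norms $\sigma_j$. Let $\mathcal Y$ be the sum of the terms with $\sigma_j>L^{-1/2}$; there are fewer than $L$ of them. Add these $M_j$ to the new list, and replace $\mathcal X'$ by $\mathcal X'-\mathcal Y$.

If $B'$ lies inside one part of $\mathcal P$, this operation is an orthogonal projection within that part. So $\|\mathcal X'\|_{\mathcal P}$ does not increase. Suppose instead that $\mathcal P$ separates $B'$, and let $\delta'$ be the current value of $\max_i\|\mathcal X'_{(i)}\|$. Merge $\mathcal P$ into two parts that still separate $B'$. Then
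$$\|M_j\otimes\mathcal N_j\|_{\mathcal P}\le\sigma_j\|M_j\|\le\delta',$$
because $\sigma_jM_j$ is a contraction of $\mathcal X'$ with a unit tensor. Thus $\|\mathcal X'\|_{\mathcal P}$ increases by at most $L\delta'$, and $\delta'$ grows by a factor of at most $1+L$.

Over all pairs, the total increase of any partition norm is at most $(1+L)^{\ell^2}\delta\le L^{-\ell}$. Consequently, at every stage,
$$\|\mathcal X'\|_F\le1,\qquad\|\mathcal X'\|_{\mathcal P}\le2\tau_{\mathcal P}\quad(|\mathcal P|\ne b+1). \tag{17}$$
A partition with $b+1$ parts has a part of size one or two. So the final residual also satisfies $\|\mathcal X'\|_{\mathcal P}\le2L^{-1/2}=2\tau_{\mathcal P}$ for these partitions.

**Step 4: conclusion.** Conditionally on the first $d$ rounds, apply the induction hypothesis to the new list on the spaces $T_i'$. By (14), each final residual is at most $CL^{b/2}$ on all tuples of the new vectors.

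Consider a removed tensor $\mathcal Y$, and let $\mathcal X'$ be the tensor from which it was removed. Since $|M_j(y)|\le\lambda$,
$$|\mathcal Y(y)|\le\lambda\max_\xi|\mathcal N_\xi(y)|,\qquad\mathcal N_\xi=\sum_j\xi_j\mathcal N_j.$$
Here $j$ runs over the terms of $\mathcal Y$, and $\xi$ ranges over at most $2^L\le n$ sign vectors.

We have $\|\mathcal N_\xi\|_F\le1$, so $\|\mathcal N_\xi\|_{\mathcal Q}\le\tau_{\mathcal Q}$ when $|\mathcal Q|\le b$. Moreover, $\mathcal N_\xi$ is the contraction of $\mathcal X'$ with $\sum\xi_jM_j$, which has Frobenius norm at most $\sqrt L$. For $|\mathcal Q|\ge b+1$, (17) therefore gives
$$\|\mathcal N_\xi\|_{\mathcal Q}\le\sqrt L\,\|\mathcal X'\|_{\mathcal Q\cup\{B'\}}\le2\tau_{\mathcal Q}.$$
By (14), $|\mathcal Y(y)|\le\lambda L^{b/2}$ w.h.p.

The frames of the $T_i'$ and the bases of the $H_i$ together form frames of the $T_i$ of bounded cost. This proves Proposition 1 and Theorem 2. ∎
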